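# The exact probability of success of random embeddings for global optimization of functions with low effective dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function that varies only along an unknown $d_e$-dimensional subspace can be minimized by searching the image of a box $[-\delta,\delta]^d$ under a Gaussian matrix. Cartis and Otemissov bounded the probability that this image contains a global minimizer from below by a chi-squared tail. We determine the worst-case probability exactly, for all $d\ge d_e$ and all $\delta$, in terms of one Gaussian vector and one Brownian first passage time. The formula also covers a wider class of polytopal domains. From it we obtain the best possible constant in the chi-squared bound, which reduces the required $\delta$ by a factor of order $\sqrt{d/\log(ed/n)}$, where $n=d-d_e+1$. We also find the limiting success profile as $d\to\infty$, uniformly in $d_e$ and $\delta$.

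**Keywords:** global optimization, random embeddings, low effective dimensionality, Gaussian zonotopes, first passage times

## 1 Introduction

Consider the problem
$$f^*=\min_{x\in\mathbb R^D}f(x),\tag{P}$$
where $f$ is continuous and attains its minimum. We are interested in objectives that depend on $x$ only through its projection onto an unknown subspace of dimension $d_e$. For these, Wang et al. [14] proposed to draw a $D\times d$ Gaussian matrix $A$, with $d\ge d_e$, and to solve
$$\min_y f(Ay)\quad\text{subject to}\quad y\in\mathcal Y.\tag{RP}$$
The standard domain is the box $\mathcal Y=[-\delta,\delta]^d$.

**Definition 1.1.** Problem (RP) is *successful* when its optimal value equals $f^*$.

Larger boxes succeed more often but cost more to search, so one wants to know how the probability of success depends on $d$ and $\delta$. Throughout, $\mu$ is the distance from the origin to the set of global minimizers, and
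$$k=d_e-1,\qquad n=d-k=d-d_e+1.$$

**Related work.** Early estimates appear in [14, 12]. The best bound known to us is that of Cartis and Otemissov [3, Theorem 4.1]:
$$\mathbb P[\text{(RP) is successful}]\ \ge\ \mathbb P[\chi^2_n\ge\mu^2/\delta^2].\tag{1.1}$$
They derive it from the reduced minimizer of least Euclidean norm, so it uses only the ball inscribed in $\mathcal Y$. They note in [3, Section 3.1] that the relevant object for a box is the minimizer $y^*_\infty$ of least infinity norm, and leave its distribution undetermined. Later work of Cartis, Massart and Otemissov [4, 5] treats reduced problems in which the box in $\mathbb R^d$ is replaced by constraints in $\mathbb R^D$.

In stochastic geometry, the same question asks whether a Gaussian zonotope contains a fixed point. The closest result is due to Kabluchko and Seidel [10, Theorem 3.3 and Corollary 3.4], who follow a method of Kabluchko and Zaporozhets. They express the probability of containing an independent *Gaussian* point as a sum of conic intrinsic volumes. For a fixed point this gives a Laplace transform, which for zonotopes they leave uninverted.

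Thresholds for such events can be located to leading order by Gordon's min-max method [13] or by the statistical dimension [2]. Central limit theorems for conic intrinsic volumes [7, 9] give Gaussian transition profiles for conic problems. Here the conic problem again corresponds to a Gaussian point, whose random length changes the width of the transition unless $n=o(d)$.

**Our contributions.** Let $g$ be a standard Gaussian vector in $\mathbb R^d$. Let $\alpha$ be the $k$th smallest of $|g_1|,\dots,|g_d|$, with $\alpha=0$ if $k=0$, and put
$$S=\sum_{i=1}^d(|g_i|-\alpha)_+,\qquad C=\sum_{i=1}^d\min(g_i^2,\alpha^2).\tag{1.2}$$
Given $g$, let $\tau$ be the time at which a Brownian motion with drift $\alpha$ first reaches level $S$. We prove that
$$\frac{\mu^2}{\|y^*_\infty\|_\infty^2}\overset{law}{=}S^2+C\tau .$$
This has three consequences.

- **The exact probability** (Theorem 4.1). The probability of success is at least $\mathbb P[S^2+C\tau\ge\mu^2/\delta^2]$. Equality holds whenever the minimizers form a single affine subspace of dimension $D-d_e$, so no better bound in terms of $D,d,d_e,\mu,\delta$ exists.
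- **The optimal chi-squared bound** (Theorem 4.3). In (1.1), $\mu^2/\delta^2$ may be multiplied by an explicit constant $\kappa\asymp\log(ed/n)/d$. For every pair $(d,d_e)$, no smaller constant is valid.
- **The limiting profile** (Theorem 4.4). As $d\to\infty$, the exact probability approaches a chi-squared tail with explicit scale and degrees of freedom, uniformly in $d_e$ and $\delta$.

**Paper outline.** Section 2 restates success geometrically. Section 3 proves the distributional identity, and Section 4 applies it to (RP). Section 5 discusses parameter choices and Section 6 concludes. Auxiliary computations are in Appendix A.

**Notation.** A Gaussian matrix has independent standard normal entries. We write $\|\cdot\|$ for the Euclidean norm and $\operatorname{ri}$ for relative interior. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\phi_n(\xi)=(2\pi)^{-n/2}e^{-\|\xi\|^2/2}$. For $b\ge0$,
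$$q(b)=2(1-\Phi(b)),\qquad\lambda(b)=2\phi(b)/q(b),\qquad\eta(b)=\lambda(b)-b.$$
For real $\nu>0$, $\chi^2_\nu$ is a gamma variable with shape $\nu/2$ and scale $2$, and $\chi_\nu$ is its square root. Integrals over faces and cones use Lebesgue measure of their own dimension, which for a vertex is a unit mass. Test functions are nonnegative and measurable. The symbol $\asymp$ hides absolute constants.

## 2 Functions with low effective dimensionality

### 2.1 Definitions and assumptions

**Assumption 2.1.** The function $f$ is continuous, attains its minimum, and has effective dimensionality $d_e$ with $1\le d_e\le d$. That is, $f(x)=f(UU^Tx)$ for a $D\times d_e$ matrix $U$ with orthonormal columns, and $d_e$ is minimal with this property.

Let $\mathcal T=\operatorname{range}(U)$. The set $\mathcal G$ of global minimizers is a closed union of translates of $\mathcal T^\perp$. We call $\mathcal G$ *simple* if it is a single translate. The functions $f(x)=\|U^Tx-z\|^2$ show that this occurs for every value of $\mu$.

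Our argument uses only one property of the box. For a nonempty face $F$ of a polytope $\mathcal K\subset\mathbb R^d$, let

- $L_F$ be the linear subspace parallel to $F$;
- $c_F\in L_F^\perp$ be the point of the affine hull of $F$ nearest the origin;
- $N_F\subset L_F^\perp$ be the closed normal cone of $\mathcal K$ at $F$.

**Assumption 2.2.** The domain is $\mathcal Y=\delta\mathcal K$, where $\mathcal K$ is a polytope with the origin in its interior and $c_F\in\operatorname{ri}F$ for every nonempty face $F$.

Such polytopes are called perfectly centred [6]. They include all boxes with the origin in their interior, the $\ell_1$ ball and the centred regular simplex.

### 2.2 Geometric description

The matrix $B=U^TA$ is a $d_e\times d$ Gaussian matrix. Almost surely $\mathcal Z=B\mathcal K$ is a polytope in $\mathbb R^{d_e}$ with the origin in its interior. For a unit vector $\theta$, put
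$$\varrho(\theta)=\max\{t:t\theta\in\mathcal Z\},\qquad R=\varrho(e_1).$$
By orthogonal invariance, $\varrho(\theta)\overset{law}{=}R$ for each fixed $\theta$. The next lemma uses the reduction to a linear system from [3, Theorem 3.1].

**Lemma 2.3.** *Under Assumptions 2.1 and 2.2, $\mathbb P[\text{(RP) is successful}]\ge\mathbb P[R\ge\mu/\delta]$, with equality if $\mathcal G$ is simple.*

*Proof.* Both sides equal one if $\mu=0$. Otherwise, take $x^*\in\mathcal G$ with $\|x^*\|=\mu$ and set $z=U^Tx^*$. Since $Uz\in\mathcal G$, we have $\|z\|=\mu$. Now $Ay\in x^*+\mathcal T^\perp$ if and only if $By=z$. This system has a solution in $\delta\mathcal K$ if and only if $\varrho(z/\mu)\ge\mu/\delta$. Finally, $x^*+\mathcal T^\perp\subseteq\mathcal G$, with equality when $\mathcal G$ is simple. ∎

In particular, for $\mathcal K=[-1,1]^d$, a solution $y^*_\infty$ of $By=z$ with least infinity norm satisfies $\|y^*_\infty\|_\infty\overset{law}{=}\mu/R$.

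## 3 Characterizing the smallest successful domain

Assumption 2.2 holds throughout this section. We write the law of a Gaussian vector and the law of $R$ as sums over the same pairs of faces, and then match the sums term by term.

For $k\ge1$, the symbol $\sum_{F,F'}$ runs over the $k$-dimensional faces $F$ of $\mathcal K$ and the facets $F'$ of $F$. The distance from $c_F$ to the affine hull of $F'$ is $h_{F,F'}>0$.

### 3.1 Decomposing a Gaussian vector

Let $g$ be standard Gaussian in $\mathbb R^d$. For $b>0$, let $v(b)$ be the Euclidean projection of $g/b$ onto $\mathcal K$, and let $F(b)$ be the face with $v(b)\in\operatorname{ri}F(b)$. For $k\ge1$ define
$$\alpha=\inf\{b>0:\dim F(b)\ge k\},\qquad S=\langle g-\alpha v(\alpha),v(\alpha)\rangle,\qquad C=\alpha^2\|v(\alpha)\|^2.\tag{3.1}$$
For $k=0$, set $\alpha=C=0$ and $S=\max_{v\in\mathcal K}\langle g,v\rangle$.

For the cube, $v(b)$ clips the entries of $g/b$ to $[-1,1]$ and $\dim F(b)=\#\{i:|g_i|<b\}$. Thus (3.1) agrees with (1.2).

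**Lemma 3.1.** *For $k\ge1$ and every test function $\Psi$,*
$$\mathbb E\,\Psi(\alpha,S,C)=\sum_{F,F'}\frac{h_{F,F'}}{(2\pi)^{k/2}}\int_{N_F}\!\phi_n(\xi)\int_{F'}\int_0^\infty\Psi\big(b,\langle\xi,v\rangle,b^2\|v\|^2\big)\,b^{k-1}e^{-b^2\|v\|^2/2-b\langle\xi,v\rangle}\,db\,dv\,d\xi .$$

*Proof.* We first show that $F(b)$ increases with $b$. We have $F(b)=F$ exactly when $g/b$ lies in the convex set $\operatorname{ri}F+N_F$, so these $b$ form an interval. On this interval,
$$v(b)=c_F+g_F/b,$$
where $g_F$ is the projection of $g$ onto $L_F$. As $b$ grows, the right-hand side moves towards $c_F\in\operatorname{ri}F$ and hence stays in $\operatorname{ri}F$. By continuity of $v$, the interval contains its right endpoint whenever that is finite.

So $(0,\infty)$ splits into finitely many consecutive intervals, open on the left, with faces $F_0,\dots,F_l$. Let $b_j$ be the breakpoint between $F_j$ and $F_{j+1}$. By continuity,
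$$v(b_j)\in\operatorname{ri}F_j\cap F_{j+1},\qquad g-b_jv(b_j)\in N_{F_{j+1}}.\tag{3.2}$$
In particular $F_j\subsetneq F_{j+1}$. The last face is $\mathcal K$. Boundedness of $v(b)$ as $b\to0$ forces $g_{F_0}=0$, so $F_0$ is almost surely a vertex.

By (3.2), $g$ lies in $\operatorname{span}F_j+L_{F_{j+1}}^\perp$, whose dimension is at most $\dim F_j+1+d-\dim F_{j+1}$. Hence almost surely each step raises the dimension by exactly one. Take $F'=F_{k-1}$ and $F=F_k$, and discard the null set arising from the relative boundary of $N_F$. Then almost every $g$ has the form
$$g=bv+\xi,\qquad b>0,\quad v\in\operatorname{ri}F',\quad\xi\in\operatorname{ri}N_F.\tag{3.3}$$

Conversely, suppose (3.3) holds for some pair $(F,F')$. Since $N_F\subset N_{F'}$, we get $v(b)=v$ and $F(b)=F'$. For $b'$ slightly larger than $b$, the identity
$$g=b'\Big(c_F+\frac b{b'}(v-c_F)\Big)+\big(\xi-(b'-b)c_F\big)$$
shows that $F(b')=F$. By monotonicity $b=\alpha$, so the representation (3.3) is unique.

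In the splitting $L_F\oplus L_F^\perp$, (3.3) reads $g=(b(v-c_F),\,bc_F+\xi)$. This map has Jacobian $h_{F,F'}b^{k-1}$. Substituting into the Gaussian density gives the formula. ∎

### 3.2 Distribution of the radial function

For $s,\rho>0$ and a test function $\psi$, define
$$H_\psi(s,\rho)=\mathbb E\left[\frac{s\,\psi\big(\sqrt{s^2+\rho^2\chi_k^2}\big)}{(s^2+\rho^2\chi^2_k)^{(k+1)/2}}\right].$$
The next proof begins by summing over the facets of a randomly projected polytope, a classical device (see, e.g., [1]).

**Lemma 3.2.** *For $k\ge1$ and every test function $\psi$,*
$$\mathbb E\,\psi(R)=(k-1)!\sum_{F,F'}\frac{h_{F,F'}}{(2\pi)^{k/2}}\int_{N_F}\phi_n(\xi)\int_{F'}H_\psi\big(\langle\xi,v\rangle,\|v\|\big)\,dv\,d\xi .$$

*Proof.* **Step 1: summing over facets.** Almost surely, $B$ has rank $\min(\dim F,k+1)$ on $L_F$ for every face $F$. The face of $\mathcal Z$ exposed by a unit vector $u$ is the image of the face of $\mathcal K$ exposed by $B^Tu$. Therefore the facets of $\mathcal Z$ correspond bijectively to the pairs $(F,u)$ such that $\dim F=k$, $u$ is one of the two unit normals to $BL_F$, and $B^Tu\in\operatorname{ri}N_F$.

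The hyperplane of the facet $BF$ is at distance $s=\langle B^Tu,c_F\rangle$ from the origin. Radial projection of this facet onto the unit sphere $\mathbb S^k$ has Jacobian $s/\|x\|^{k+1}$ at $x$. Let $\Delta_F$ be the $k$-dimensional Jacobian of $B$ on $L_F$. Averaging $\psi(\varrho(\theta))$ over $\theta$ gives
$$\mathbb E\,\psi(R)=\frac1{|\mathbb S^k|}\sum_{\dim F=k}\int_F\mathbb E\sum_{u}\Delta_F\,\mathbf 1\{B^Tu\in\operatorname{ri}N_F\}\,\frac{s\,\psi(\|Bv\|)}{\|Bv\|^{k+1}}\,dv.\tag{3.4}$$

**Step 2: the law of $\|Bv\|$.** Fix $F$ and $v=c_F+t$ with $t\in L_F$. Condition on the restriction of $B$ to $L_F$ and fix either normal $u$. The restriction of $B$ to $L_F^\perp$ is still Gaussian. Hence $\xi=B^Tu$ is standard Gaussian in $L_F^\perp$, and
$$Bc_F=su+\|c_F\|\zeta,$$
where $\zeta$ is standard Gaussian in $u^\perp$ and independent of $\xi$. It follows that
$$\|Bv\|^2=s^2+Q_v,\qquad Q_v=\big\|Bt+\|c_F\|\zeta\big\|^2,$$
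and that $\xi$ is independent of $(\Delta_F,Q_v)$.

Choose an orthonormal basis of $L_F$ whose first vector is parallel to $t$, and apply Gram–Schmidt to its image under $B$. This writes $\Delta_F$ as a product $\chi_{k+1}\chi_k\cdots\chi_2$ of independent factors, with $\|Bt\|$ equal to $\|t\|$ times the first factor. Thus $\mathbb E\Delta_F=2^{k/2}\Gamma(k/2+1)$, and the duplication formula gives
$$\frac{2\,\mathbb E\Delta_F}{|\mathbb S^k|}=\frac{k!}{(2\pi)^{k/2}}.$$

Reweight the probability measure by $\Delta_F/\mathbb E\Delta_F$. Size-biasing turns $\chi_{k+1}$ into $\chi_{k+2}$, so $\|Bt\|^2$ now has the law of $\|t\|^2\chi^2_{k+2}$. Let $\pi_v$ be the reweighted law of $Q_v$. For $\sigma\ge0$, put $\gamma=1+2\sigma\|c_F\|^2$. Integrating $e^{-\sigma Q_v}$ over $\zeta$ gives $\gamma^{-k/2}e^{-\sigma\|Bt\|^2/\gamma}$, and therefore
$$\int e^{-\sigma x}\pi_v(dx)=\gamma^{-k/2}\Big(1+\frac{2\sigma\|t\|^2}\gamma\Big)^{-k/2-1}=\frac{\gamma}{(\gamma+2\sigma\|t\|^2)^{k/2+1}}.\tag{3.5}$$
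With $s=\langle\xi,c_F\rangle$, equation (3.4) becomes
$$\mathbb E\,\psi(R)=\frac{k!}{(2\pi)^{k/2}}\sum_{\dim F=k}\int_{N_F}\phi_n(\xi)\int_F\int\frac{s\,\psi(\sqrt{s^2+x})}{(s^2+x)^{(k+1)/2}}\,\pi_v(dx)\,dv\,d\xi.\tag{3.6}$$

**Step 3: passing to the boundary of $F$.** The vector field $t\mapsto t\,(\gamma+2\sigma\|t\|^2)^{-k/2}$ on $L_F$ has divergence equal to $k$ times (3.5). On $F'-c_F$, the outward normal component of $t$ is $h_{F,F'}$. Since $\gamma+2\sigma\|t\|^2=1+2\sigma\|v\|^2$, the divergence theorem yields
$$\int_F\int e^{-\sigma x}\pi_v(dx)\,dv=\frac1k\sum_{F'}h_{F,F'}\int_{F'}(1+2\sigma\|v\|^2)^{-k/2}\,dv.$$
The last integrand is the Laplace transform of $\|v\|^2\chi^2_k$. Laplace transforms determine finite measures, so
$$\int_F\pi_v\,dv=\frac1k\sum_{F'}h_{F,F'}\int_{F'}\operatorname{Law}\big(\|v\|^2\chi_k^2\big)\,dv.$$
Insert this into (3.6) and use $\langle\xi,c_F\rangle=\langle\xi,v\rangle$ for $v\in F$. ∎

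**Theorem 3.3.** *Let Assumption 2.2 hold and let $\alpha,S,C$ be as in Section 3.1. Given $g$, let $\tau$ be a first passage time with level $S$ and drift $\alpha$ (see (A.1)). Put*
$$V=\sqrt{S^2+C\tau},\qquad X=V^2/\tau.$$
*Then $V\overset{law}{=}R$. Moreover, $X\sim\chi^2_{d_e}$ and $X$ is independent of $V$.*

*Proof.* If $k=0$, then $B$ is a single Gaussian row and $R\overset{law}{=}S=V$. The drift is zero, so $S^2/\tau\sim\chi_1^2$ given $g$.

If $k\ge1$, take test functions $\psi,\tilde\psi$ and apply Lemma 3.1 to the conditional expectation of $\psi(V)\tilde\psi(X)$ given $g$. By Lemma A.1, the integral over $b$ equals
$$(k-1)!\,H_\psi(\langle\xi,v\rangle,\|v\|)\;\mathbb E\,\tilde\psi(\chi^2_{k+1}).$$
Lemma 3.2 then gives $\mathbb E[\psi(V)\tilde\psi(X)]=\mathbb E\,\psi(R)\;\mathbb E\,\tilde\psi(\chi^2_{k+1})$. ∎

For the cube, $\tau$ has additional structure. Let $Y_b$ have the law of $|g_1|-b$ given $|g_1|>b$. Let $T_b$ be a first passage time with random level $Y_b$ and drift $b$.

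**Corollary 3.4.** *Let $\mathcal K=[-1,1]^d$. Given $\alpha$, the time $\tau$ is distributed as a sum of $n$ independent copies of $T_\alpha$, and*
$$\mathbb E[e^{-\sigma\tau}\mid\alpha]=\left(\frac{\lambda(\alpha)}{\lambda(\sqrt{\alpha^2+2\sigma})}\right)^n,\qquad\sigma\ge0.\tag{3.7}$$

*Proof.* Given $\alpha$, the $n$ largest $|g_i|$, listed in random order, are independent copies of $\alpha+Y_\alpha$. So $S$ is a sum of $n$ independent copies of $Y_\alpha$. The density of $Y_b$ is $\lambda(b)e^{-bx-x^2/2}$ on $x>0$, which gives $\mathbb Ee^{-(b'-b)Y_b}=\lambda(b)/\lambda(b')$. Both claims now follow from (A.2). ∎

## 4 Determining the success of the reduced problem

**Theorem 4.1.** *Let Assumptions 2.1 and 2.2 hold, and let $S,C,\tau$ be as in Theorem 3.3. For every $\delta>0$,*
$$\mathbb P[\text{(RP) is successful}]\ \ge\ \mathbb P\Big[S^2+C\tau\ge\frac{\mu^2}{\delta^2}\Big],\tag{4.1}$$
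*with equality if $\mathcal G$ is simple. For $\mathcal Y=[-\delta,\delta]^d$, the variables $S$ and $C$ are given by (1.2).*

*Proof.* Combine Lemma 2.3 and Theorem 3.3. ∎

From now on $\mathcal K=[-1,1]^d$.

### 4.1 The optimal chi-squared bound

The following factorization shows what (1.1) discards. Its chi factor is the one found in [3, Theorem 3.7].

**Lemma 4.2.** *We have $R=\chi_nW$, where $W\ge1$ is independent of $\chi_n$. If $d\ge2$, then $W>1$ almost surely.*

*Proof.* Let $w$ be the first row of $B$ and let $L$ be the kernel of the remaining rows. Almost surely $\dim L=n$, and $R=\max\{\langle w,v\rangle:v\in\mathcal K\cap L\}$. The projection of $w$ onto $L$ is $\chi_n\theta$, where $\theta$ is a unit vector and $\chi_n$ is independent of $(L,\theta)$. Set
$$W=\max\{\langle\theta,v\rangle:v\in\mathcal K\cap L\}\ \ge\ 1/\|\theta\|_\infty .$$
Since $\theta$ is uniform on the unit sphere of $\mathbb R^d$, the claims follow. ∎

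Let $g_1^*\ge\dots\ge g_d^*$ be the ordered values of $|g_i|$, let $M_j=\max_{i\le j}|g_i|$ with $M_0=0$, and define
$$\kappa=\left(\frac{\mathbb E[g_1^*g_2^*\cdots g_n^*]}{\mathbb E[(\chi_{d_e})^n]}\right)^{2/n}.\tag{4.2}$$

**Theorem 4.3.** *Let Assumption 2.1 hold and $\mathcal Y=[-\delta,\delta]^d$. For every $\delta>0$,*
$$\mathbb P[\text{(RP) is successful}]\ \ge\ \mathbb P\Big[\chi_n^2\ge\kappa\,\frac{\mu^2}{\delta^2}\Big].\tag{4.3}$$
*For each $(d,d_e)$, this statement is false with any smaller constant in place of $\kappa$. Furthermore, $\kappa<1$ for $d\ge2$, and*
$$\frac{(\mathbb EM_{\lfloor d/n\rfloor})^2}{d+1}\ \le\ \kappa\ \le\ \frac{2\log(4d/n)}{\max(k,\,d/e)}.\tag{4.4}$$
*In particular $\kappa\asymp\log(ed/n)/d$, and $\kappa\sim2\log(d/n)/d$ as $n/d\to0$.*

*Proof.* **The constant.** We claim that $\mathbb EW^{-n}=\kappa^{n/2}$. By Theorem 3.3 and Lemma 4.2, $\tau\overset{law}{=}\chi_n^2W^2/\chi^2_{d_e}$ with three independent factors. By monotone convergence, as $\sigma\to\infty$,
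$$(2\sigma)^{n/2}\,\mathbb Ee^{-\sigma\tau}=\mathbb E\Big(\frac1{2\sigma}+\frac{W^2}{\chi^2_{d_e}}\Big)^{-n/2}\longrightarrow\mathbb E[(\chi_{d_e})^n]\;\mathbb EW^{-n}.$$
On the other hand, $\lambda(b)\ge b$ and $\lambda(b)/b\to1$ as $b\to\infty$. By (3.7) and dominated convergence, the same limit equals $\mathbb E\lambda(\alpha)^n$. This is the finite number $\mathbb E[g_1^*\cdots g_n^*]$, because given $\alpha$ the $n$ largest values, in random order, are independent with mean $\lambda(\alpha)$. The claim follows, and Lemma 4.2 gives $\kappa<1$ for $d\ge2$.

**The inequality.** The function $\Theta(s)=\mathbb P[(\chi_n)^n<s]$ has derivative proportional to $\exp(-s^{2/n}/2)$, so it is concave. By Jensen's inequality,
$$\mathbb P[R<x]=\mathbb E\,\Theta(x^nW^{-n})\le\Theta(x^n\kappa^{n/2})=\mathbb P[\chi_n^2<\kappa x^2].$$
Lemma 2.3 now gives (4.3).

**Optimality.** As $x\to0$, dominated convergence gives $\mathbb P[R<x]\sim\Theta'(0)\kappa^{n/2}x^n$. For $\kappa'<\kappa$, this exceeds $\mathbb P[\chi_n^2<\kappa'x^2]$ when $x$ is small. So (4.3) fails with $\kappa'$ when $\mathcal G$ is simple, $\mu>0$ and $\delta$ is large.

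**The size of $\kappa$.** We use the standard inequalities
$$\log x<(\log\Gamma)'(x+\tfrac12)<\log(x+\tfrac12),\qquad x>0.$$
Since $\mathbb E(\chi_{d_e})^n=2^{n/2}\Gamma(\frac{d+1}2)/\Gamma(\frac{k+1}2)$, they imply
$$\max(k,d/e)\le\exp\Big(\frac1n\int_k^d\log x\,dx\Big)\le\big(\mathbb E(\chi_{d_e})^n\big)^{2/n}\le d+1 .$$
With Stirling's formula they also give $\Gamma(x+\frac12)\le\sqrt{2\pi}(x/e)^x$, and hence $\mathbb E|g_1|^\ell\le\sqrt2(\ell/e)^{\ell/2}$. Bound the maximum over $n$-element subsets by an $\ell$-norm. For $\ell\ge1$ this gives
$$\big(\mathbb E[g_1^*\cdots g_n^*]\big)^{2/n}\le\Big(\tbinom dn(\mathbb E|g_1|^\ell)^n\Big)^{2/(n\ell)}\le(4d/n)^{2/\ell}\,\ell/e .$$
The choice $\ell=2\log(4d/n)$ proves the upper bound in (4.4).

Taking the largest entry in each of $n$ disjoint blocks gives $\mathbb E[g_1^*\cdots g_n^*]\ge(\mathbb EM_{\lfloor d/n\rfloor})^n$, which proves the lower bound. The final assertions follow from $\mathbb EM_j\sim\sqrt{2\log j}$. ∎

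### 4.2 The success profile in high dimensions

For $p\in(0,1)$, let $a$ solve $q(a)=1-p$. Put $\beta(b)=1/(b\,\eta(b))-1$ and
$$\omega(p)=\frac{\lambda(a)\beta(a)}{\eta(a)}+p\,\beta(a)^2-\frac{2(1-p)}p .$$
By Lemma A.2, $\omega$ extends continuously to $[0,1]$, with $\omega(0)=2\pi-4$ and $\omega(1)=2$. The proof below shows that $\omega\ge2$. Taking $p=k/d$, define
$$r^2=\frac{k\,n\,\eta(a)}a,\qquad\nu=\frac{2n}{\omega(p)},$$
with $r^2=2d^2/\pi$ when $k=0$.

**Theorem 4.4.** *There is a sequence $\varepsilon_d\to0$, depending only on $d$, with the following property. Under Assumption 2.1 with $\mathcal Y=[-\delta,\delta]^d$, for all $1\le d_e\le d$ and $\delta>0$,*
$$\mathbb P[\text{(RP) is successful}]-\mathbb P\Big[\chi^2_\nu\ge\frac{\nu\mu^2}{r^2\delta^2}\Big]\ \ge\ -\varepsilon_d .$$
*If $\mathcal G$ is simple, the left-hand side is also at most $\varepsilon_d$.*

*Proof.* By Theorem 4.1, we must show that the Kolmogorov distance between $V^2/r^2$ and $\chi_\nu^2/\nu$ tends to zero along every sequence $(d,d_e)$ with $d\to\infty$. Passing to subsequences, it suffices to treat the three cases below.

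In Cases 2 and 3 we have $n\to\infty$ and $p\to p_\infty$, and we prove
$$\sqrt n\,(V^2/r^2-1)\Rightarrow N(0,\omega(p_\infty)).\tag{4.5}$$
This is enough: $\sqrt n(\chi^2_\nu/\nu-1)$ has the same limit, and convergence to a continuous distribution function is uniform. For $k\ge1$ we use that $q(\alpha)$ is the $(n+1)$th smallest of $d$ independent uniform variables.

**Case 1: $n$ is constant.** Here $d\,q(\alpha)$ converges to a gamma law, while $d\,q(a)=n$. Since $\log q(b)\sim-b^2/2$, we get $a\to\infty$ and $\alpha/a\to1$ in probability. By (3.7),
$$\mathbb E[e^{-\sigma\alpha^2\tau}\mid\alpha]=\left(\frac{\lambda(\alpha)}{\lambda(\alpha\sqrt{1+2\sigma})}\right)^n\longrightarrow(1+2\sigma)^{-n/2}$$
in probability. Hence $a^2\tau\Rightarrow\chi_n^2$. We also have $V^2=\tau X$, $X/k\to1$ in probability, $r^2\sim kn/a^2$ and $\nu\to n$. So both $V^2/r^2$ and $\chi_\nu^2/\nu$ converge in law to $\chi_n^2/n$.

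**Case 2: $n\to\infty$ and $p_\infty\in(0,1]$.** Then $a\to a_\infty\in(0,\infty]$. In the limits below, $\beta$ and $\lambda\beta/\eta$ are evaluated at $a_\infty$, as Lemma A.2 permits.

Rényi's representation gives $-\log q(\alpha)\overset{law}{=}\sum_{j=n+1}^dE_j/j$, with independent standard exponential variables $E_j$. The sum has mean $\log(d/n)+O(1/n)$ and variance $p/n+O(n^{-2})$. The third absolute central moments of its terms add up to $O(n^{-2})$. By Lyapunov's theorem,
$$\sqrt n\,\big(\log q(\alpha)-\log q(a)\big)\Rightarrow N(0,p_\infty).$$
In particular $\alpha\to a_\infty$ in probability. Since $(\log q)'=-\lambda$ and $\eta'=\lambda\eta-1$, the derivative of $\log(\eta(b)/b)$ with respect to $\log q(b)$ is $\beta(b)$. By the mean value theorem,
$$\sqrt n\,\log\frac{\eta(\alpha)/\alpha}{\eta(a)/a}\Rightarrow N(0,p_\infty\beta^2).$$

Next apply the Berry–Esseen theorem given $\alpha$, using Corollary 3.4 and the moment bounds of Lemma A.2. The conditional law of
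$$\sqrt n\,\log\frac{\tau}{n\,\eta(\alpha)/\alpha}$$
converges in probability to $N(0,\lambda\beta/\eta)$. The last two displayed variables are therefore asymptotically independent. Adding them gives
$$\sqrt n\,\log(k\tau/r^2)\Rightarrow N\big(0,\ \lambda\beta/\eta+p_\infty\beta^2\big).$$

By Theorem 3.3,
$$\log(k\tau/r^2)=\log(V^2/r^2)-\log(X/k),$$
and the two terms on the right are independent. Also $\sqrt n\log(X/k)\Rightarrow N(0,2(1-p_\infty)/p_\infty)$. Dividing characteristic functions, we obtain
$$\mathbb E\exp\big(it\sqrt n\log(V^2/r^2)\big)\longrightarrow e^{-\omega(p_\infty)t^2/2}.$$
By Lemma 4.2, the left-hand side has modulus at most $|\mathbb E\exp(it\sqrt n\log\chi_n^2)|$, which tends to $e^{-t^2}$. Hence $\omega(p_\infty)\ge2$ for every $p_\infty\in(0,1]$. Lévy's continuity theorem gives (4.5).

**Case 3: $p\to0$.** Put $c=\sqrt{2/\pi}$. If $k=0$, then $V=\sum_i|g_i|$, and (4.5) is the classical central limit theorem, because $4(1-c^2)/c^2=2\pi-4$. So assume $k\ge1$, and let
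$$S(b)=\sum_i(|g_i|-b)_+,\qquad J(b)=\sum_i\min(g_i^2/b,\,b).$$
Both functions are $d$-Lipschitz in $b$, and
$$V^2=S(\alpha)^2+J(\alpha)\,\alpha\tau.$$
We have $a\sim k/(cd)$. Direct integration gives
$$\bar S:=\mathbb ES(a)=n\eta(a)\sim cd,\qquad\bar J:=\mathbb EJ(a)=k/a-\bar S\le da=O(k).$$
In particular $r^2=\bar S^2+\bar J\bar S\sim c^2d^2$.

The variable $1-q(\alpha)$ is $\mathrm{Beta}(k,n+1)$, so $\alpha-a=O_{\mathbb P}(\sqrt k/d)$. Markov's inequality for a binomial count gives $\mathbb P[1-q(\alpha)\le\epsilon k/d]\le\epsilon$, so $1/\alpha=O_{\mathbb P}(d/k)$. The Lipschitz property and $\operatorname{Var}J(a)\le da^2$ now yield
$$S(\alpha)=S(a)+O_{\mathbb P}(\sqrt k),\qquad J(\alpha)=\bar J+O_{\mathbb P}(\sqrt k).$$
By Lyapunov's theorem, $(S(a)-\bar S)/\sqrt d\Rightarrow N(0,1-c^2)$.

Given $g$, the variable $\alpha\tau$ has mean $S(\alpha)$ and variance $S(\alpha)/\alpha=O_{\mathbb P}(d^2/k)$. Thus $\alpha\tau=\bar S+O_{\mathbb P}(d/\sqrt k)$. Combining these estimates,
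$$V^2-r^2=2\bar S\,\big(S(a)-\bar S\big)+O_{\mathbb P}(d\sqrt k).$$
Multiply by $\sqrt n/r^2$. The remainder becomes $O_{\mathbb P}(\sqrt{k/d})$, and the main term converges to $N(0,4(1-c^2)/c^2)$. This is (4.5). ∎

**Corollary 4.5.** *Let $\mathcal G$ be simple, $\mu>0$ and $n\to\infty$, with no condition on $d_e$. For fixed $t\in\mathbb R$ and*
$$\delta=\frac\mu r\Big(1+\frac t{\sqrt{2\nu}}\Big),$$
*the probability of success tends to $\Phi(t)$. Moreover, $r^2\asymp nd/\log(ed/n)$.*

*Proof.* The first claim follows from Theorem 4.4 and the central limit theorem for $\chi^2_\nu$. For the second, $r^2/(nd)=p\,\eta(a)/a$ is positive and continuous in $p$. It tends to $2/\pi$ as $p\to0$. As $p\to1$, it is asymptotic to $a^{-2}\sim1/(2\log(d/n))$. ∎

**Previous bounds.** Inequality (1.1) is (4.3) with $\kappa$ replaced by $1$, so it is strictly weaker whenever $d\ge2$ and $\mu>0$. For simple $\mathcal G$ and $\delta\to\infty$, it overestimates the failure probability by the factor $\kappa^{-n/2}$.

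For large $n$, (1.1) becomes informative at $\delta\approx\mu/\sqrt n$, whereas the true transition is at $\mu/r$. For example, if $d_e\le d/2$, a half-width of order $\mu/d$ is sufficient, and necessary in the worst case. Inequality (1.1) requires order $\mu/\sqrt d$.

**Affine random embeddings.** Suppose (RP) minimizes $f(Ay+x_0)$ for a fixed point $x_0$. Applying our results to $f(\cdot+x_0)$ shows that they all hold with $\mu=\operatorname{dist}(x_0,\mathcal G)$.

## 5 Choices of (RP) parameters

By Theorem 4.3, any half-width certified by (1.1) can be multiplied by $\sqrt\kappa$ without weakening the guarantee. Evaluating $\kappa$ takes one univariate integral. Indeed, summing over the positions of the $n$ largest entries and using $\mathbb E[|g_1|\mathbf 1\{|g_1|>b\}]=2\phi(b)$ gives
$$\mathbb E[g_1^*\cdots g_n^*]=\binom dn\Big(\frac2\pi\Big)^{n/2}\,\mathbb Ee^{-nM_k^2/2}.$$
For $d_e=2$ this yields the closed form $\kappa^{n/2}=\sqrt d\big/\big(\pi^{(d-1)/2}\,\Gamma(\frac{d+1}2)\big)$. Its rounded values show a gain already in small dimensions.

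| $d$ | 2 | 3 | 4 | 5 | 10 |
|---|---|---|---|---|---|
| Factor $\sqrt\kappa$ on the half-width | 0.90 | 0.74 | 0.65 | 0.58 | 0.41 |
| Factor $\kappa^{n/2}$ on the failure bound as $\delta\to\infty$ | 0.90 | 0.55 | 0.27 | 0.11 | 0.00035 |

By Theorem 4.1, the smallest half-width that guarantees success with probability $1-\epsilon$ is $\mu$ divided by the $\epsilon$-quantile of $\sqrt{S^2+C\tau}$. One sample of this variable needs $d$ normal variables, one order statistic and one first passage time. No linear program has to be solved.

## 6 Conclusions and future work

We have determined the worst-case success probability of a single Gaussian embedding for every $d\ge d_e$ and every box size. The formula gives the best constant in the chi-squared bound, as well as the location, width and shape of the transition in high dimensions.

Theorem 4.4 provides no rate for $\varepsilon_d$, and Theorem 3.3 is a natural starting point for obtaining one. It would also be useful to know the exact gain from several affine subspaces of minimizers, and whether a similar representation exists for domains that are not perfectly centred.

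## Appendix A Technical definitions and results

### A.1 First passage times

The first time that a standard Brownian motion with drift $b\ge0$ reaches a level $s>0$ has density
$$f_{s,b}(t)=\frac s{\sqrt{2\pi t^3}}\exp\Big(-\frac{(s-bt)^2}{2t}\Big),\qquad t>0,\tag{A.1}$$
and Laplace transform
$$\int_0^\infty e^{-\sigma t}f_{s,b}(t)\,dt=\exp\big(-s(\sqrt{b^2+2\sigma}-b)\big);\tag{A.2}$$
see [11, Section 3.5.C]. For $b=0$ this is the law of $s^2/\chi_1^2$. For $b>0$ it is an inverse Gaussian law [8, Chapter 15], with first three cumulants $s/b$, $s/b^3$ and $3s/b^5$.

**Lemma A.1.** *Let $k\ge1$ and $s,\rho>0$, and write $V=\sqrt{s^2+b^2\rho^2t}$. For test functions $\psi,\tilde\psi$,*
$$\int_0^\infty\!\!\int_0^\infty b^{k-1}e^{-b^2\rho^2/2-bs}f_{s,b}(t)\,\psi(V)\,\tilde\psi(V^2/t)\,dt\,db=(k-1)!\,H_\psi(s,\rho)\,\mathbb E\,\tilde\psi(\chi^2_{k+1}).$$

*Proof.* For fixed $t$, substitute $b=u/\sqrt t$, so that $V^2=s^2+\rho^2u^2$. The left-hand side becomes
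$$\frac s{\sqrt{2\pi}}\int_0^\infty u^{k-1}e^{-u^2/2}\,\psi(V)\int_0^\infty t^{-(k+3)/2}e^{-V^2/(2t)}\,\tilde\psi(V^2/t)\,dt\,du.$$
With $x=V^2/t$, the inner integral equals
$$V^{-(k+1)}\,2^{(k+1)/2}\,\Gamma\big(\tfrac{k+1}2\big)\,\mathbb E\,\tilde\psi(\chi^2_{k+1}).$$
The function $u^{k-1}e^{-u^2/2}$ is $2^{k/2-1}\Gamma(k/2)$ times the density of $\chi_k$. By the duplication formula, the constants multiply to $2^{k-1}\Gamma(\frac k2)\Gamma(\frac{k+1}2)/\sqrt\pi=(k-1)!$. ∎

### A.2 Truncated normal variables

**Lemma A.2.**

1. *For $b>0$, $\mathbb ET_b=\eta(b)/b$ and $\operatorname{Var}T_b/(\mathbb ET_b)^2=\lambda(b)\beta(b)/\eta(b)$.*
2. *As $b\to\infty$, $b\eta(b)\to1$, $\beta(b)\to0$ and $\lambda(b)\beta(b)/\eta(b)\to2$. On each interval $[b_0,\infty)$ with $b_0>0$, the variable $b^2T_b$ has bounded third moment and variance bounded away from zero.*
3. *$\omega(p)\to2$ as $p\to1$, and $\omega(p)\to2\pi-4$ as $p\to0$.*

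*Proof.* (1) Integration by parts gives $\mathbb EY_b=\eta$ and $\operatorname{Var}Y_b=1-\lambda\eta$. Hence $\mathbb ET_b=\eta/b$ and $\operatorname{Var}T_b=\eta/b^3+(1-\lambda\eta)/b^2$. Using $\lambda=b+\eta$, the required ratio is
$$\frac1{b\eta}+\frac1{\eta^2}-\frac\lambda\eta=\frac\lambda\eta\Big(\frac1{b\eta}-1\Big).$$

(2) The density of $bY_b$ is proportional to $e^{-x-x^2/(2b^2)}$. Its moments are therefore continuous in $b$ and converge to those of a standard exponential variable. Given $Y_b$, the first three cumulants of $b^2T_b$ are $bY_b$, $bY_b$ and $3bY_b$. So $\mathbb E[b^2T_b]=b\eta\to1$ and $\operatorname{Var}(b^2T_b)\to2$. On $[b_0,\infty)$ the third moment is bounded, and the variance is at least $b\eta$, which is bounded away from zero.

(3) The first limit follows from part 2. For the second, put $c=\sqrt{2/\pi}$. As $p\to0$, we have $a=p/c+O(p^3)$ and $\lambda(a)=ce^{-a^2/2}/(1-p)$. Consequently,
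$$\eta=c\Big(1+\big(1-\tfrac\pi2\big)p+O(p^2)\Big),\qquad\beta=\frac1p+\frac\pi2-2+O(p),\qquad\frac\lambda\eta=1+\frac\pi2p+O(p^2).$$
Therefore
$$\omega(p)=\Big(\frac1p+\pi-2\Big)+\Big(\frac1p+\pi-4\Big)-\Big(\frac2p-2\Big)+O(p)=2\pi-4+O(p).\qquad∎$$
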